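\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FOP}{\mathbf{FOP}}
\newcommand{\ttrue}{\theta^{\mathrm{true}}}
\newcommand{\ptrue}{\phi^{\mathrm{true}}}
\newcommand{\psup}{\phi^{\sup}}
\newcommand{\xobs}{\hat{x}^{*}}
\newcommand{\lsub}{\ell^{\mathrm{sub},\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

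\title[Generalization without Chaining]{Inverse Mixed-Integer Programming:\\ Generalization Bounds without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inverse optimization for mixed-integer linear programs fits a model to observed optimal decisions. Kitaoka (2025) showed that learning the constraints first and the objective second reproduces the observations exactly, and bounded the generalization error of this method by $O(\sqrt{D/N})$ for $D$ features and $N$ observations. That proof uses chaining for sub-Gaussian processes on pseudo-metric spaces and an external finite-termination theorem.
We give a short, self-contained proof under the same hypotheses and with smaller constants. Its statistical part is one exponential-moment inequality, obtained from $1-p\le e^{-p}$, the volume of a shrunken convex set, and Jensen's inequality. It uses no covering numbers and no concentration inequality for sums. With the constant taken to be the range of the features, the same inequality gives the rate $O(D/N)$.
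\end{abstract}

\maketitle

\section{Introduction}

To describe a planning or scheduling task by a mixed-integer linear program (MILP), one must choose objective weights and constraint thresholds. Data-driven inverse optimization infers them from pairs consisting of a state $s$ and an optimal decision $\xobs(s)$. \citet{K25} proposed to do this in two stages: tighten the constraints as far as the data allow, then run the projected subgradient method on the suboptimality loss. The main result of that paper bounds the loss on a new state, both in expectation and with high probability \citep[Theorems~6.3 and~6.4]{K25}. It builds on an imitation theorem, which says that the method fits the sample exactly \citep[Theorem~5.2]{K25}.

The original proof treats the output as a general empirical risk minimizer. It estimates sub-Gaussian norms of the increments of the centered empirical process, proves a Dudley-type tail inequality by chaining, transfers it to pseudo-metric spaces, verifies separability, and evaluates an entropy integral. Exact fitting is imported from \citet{K24}, and its uniformity over samples for integer programs from \citet{K26a}.

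In this paper, we exploit the fact that the learned weight has loss \emph{zero} at every observation. Normalize the loss to lie in $[0,1]$ and fix a level $r$. Every weight close to the learned one has loss at most $r/2$ on the whole sample, and these weights fill at least a fraction $(r/2)^d$ of the $d$-dimensional weight set. On the other hand, a fixed set of states of probability $p$ is missed by the sample with probability at most $e^{-Np}$. It follows that the learned weight exceeds level $r$ on a set of states of probability at most about $d\log(2/r)/N$. Since $\log(2/r)$ is integrable on $(0,1)$, integration over $r$ gives $O(d/N)$. The Cauchy--Schwarz inequality then undoes the normalization.

\paragraph{Contributions}
(i) We prove both generalization bounds of \citet{K25} from one elementary inequality (Lemma~\ref{lem:key}). The leading factor $32$ of the bound in expectation becomes $2$ (Corollary~\ref{cor:source}).
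(ii) We prove the imitation theorem, including a sample-independent number of iterations, by a direct perceptron argument (Theorem~\ref{thm:imitation}). Thus no result on inverse optimization or empirical processes is assumed.
(iii) With no extra step, the proof gives an $O(D/N)$ bound (Theorem~\ref{thm:main}).

Table~\ref{tab:compare} compares the available analyses.

\begin{table}[ht]
\caption{Generalization analyses for inverse optimization. The first two rows bound the suboptimality loss. The last two bound an error probability under known constraints.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.24\textwidth}p{0.36\textwidth}p{0.29\textwidth}}
\toprule
Analysis & Weights covered & Main tool\\
\midrule
This paper & any with zero sample loss & Jensen's inequality\\
\citet{K25} & any with zero sample loss & sub-Gaussian chaining\\
\citet{F26} & unique solution of a convex program & scenario theorem\\
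\citet{K26b} & consistent, with unique optima on the sample & uniform bound through a vertex count\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Loss functions and objective learning}
The suboptimality loss is due to \citet{M18}, and its version with a constraint penalty to \citet{R25}. \citet{B17} brought online first-order methods to objective learning, and \citet{K24} proved that subgradient methods reach zero loss in finitely many steps. Our proof of that fact is the margin argument of \citet{N62} with decreasing step sizes. Our treatment of the constraints, including the reduction to the true feasible region, follows \citet{K25}. What we replace is the analysis of the objective.

\paragraph{Generalization analysis}
Rates of order $d/N$ are known for other estimators. \citet{F26} obtain one from the scenario theorem of \citet{CG08}. Their estimators minimize a fixed convex function under sampled constraints, and the subgradient output is not defined in this way. \citet[Theorem~6.3]{K26b} treats all consistent weights whose optima on the sample are unique, with a logarithmic factor in $N$ and in the number of vertices. \citet[Corollary~14]{D26} obtains a rate without logarithms for a mixture of the policies of an online learner.

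\paragraph{Origins of the argument}
Bounding the chance that a sample misses a set is the Occam argument of \citet{BEHW87}, and \citet{Mc99} averages it over a prior. \citet{LA08} use a slack at one level to control all feasible points of a sampled Lipschitz program. Shrinking a convex set toward one of its points is the device of \citet{BK99} for universal portfolios. Entropy accumulated over all scales appears in the online bounds of \citet{DMM26} and \citet{D26}. Lemma~\ref{lem:key} combines these ideas into a bound for an arbitrary consistent estimator.

\section{Background}

Norms are Euclidean. Inequalities between vectors, the minimum $\land$ and the maximum $\lor$ are taken componentwise.

\subsection{Problem Setting}

Let $\cS$ be a set of states, $\cX\subset\R^{D_\cX}$ a set of decisions, $\Theta\subset\R^D$ a set of weights, and $\Phi\subset\R^J$ a set of constraint parameters. Given $f\colon\cX\times\cS\to\R^D$ and $g\colon\cX\times\Phi\times\cS\to\R^{J'}$, the feasible region and the forward problem are
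\[
\cX(\phi,s):=\{x\in\cX\mid g(x,\phi,s)\le0\},\qquad
\FOP(\theta,\phi,s):=\argmax_{x\in\cX(\phi,s)}\ip{\theta}{f(x,s)}.
\]
We observe $\xobs(s)\in\FOP(\ttrue,\ptrue,s)$, where $\ttrue\in\Theta$ and $\ptrue\in\Phi$ are unknown. Put
\[
V(\phi,s):=\{f(x,s)-f(\xobs(s),s)\mid x\in\cX(\phi,s)\}.
\]
For $\lambda\ge0$, and with $a_+:=\max(a,0)$, the suboptimality loss is
\[
\lsub(\theta,\phi,s):=\Bigl(\max_{v\in V(\phi,s)}\ip{\theta}{v}\Bigr)_+
+\lambda\sum_{j=1}^{J'}\bigl(g_j(\xobs(s),\phi,s)\bigr)_+ .
\]
If $\xobs(s)\in\cX(\phi,s)$, then the penalty vanishes and $0\in V(\phi,s)$, so
\begin{equation}\label{eq:support}
\lsub(\theta,\phi,s)=\max_{v\in V(\phi,s)}\ip{\theta}{v}\ge0 .
\end{equation}
In that case the loss is zero exactly when $\xobs(s)\in\FOP(\theta,\phi,s)$.

The following assumptions hold throughout. They are Assumptions~3.2--3.4 of \citet{K25}, except that we do not need $g$ to be piecewise linear.

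\begin{assumption}\label{as:milp}
The set $\Theta$ is compact and convex. Each $\cX(\phi,s)$ is a finite union of polytopes. Each $f(\cdot,s)$ is $L_f$-Lipschitz and piecewise linear, that is, affine on each of finitely many polyhedra that cover the space. The feature ranges are bounded:
\[
M:=\sup\{\|v\|\mid s\in\cS,\ v\in V(\ptrue,s)\}<\infty .
\]
\end{assumption}

\begin{assumption}\label{as:unique}
For each $s$, all points of $\FOP(\ttrue,\ptrue,s)$ have the same feature vector. Equivalently, $\ip{\ttrue}{v}<0$ for all nonzero $v\in V(\ptrue,s)$.
\end{assumption}

\begin{assumption}\label{as:lattice}
The set $\Phi$ is closed under $\land$ and $\lor$, and each map $g(x,\cdot,s)$ preserves both operations. For each $s$, the set $\Phi_s:=\{\phi\in\Phi\mid g(\xobs(s),\phi,s)\le0\}$ has a maximal element.
\end{assumption}

We write $\rho:=\mathrm{diam}(\Theta)$, and $d$ for the dimension of the affine hull of $\Theta$.

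\subsection{Learning Constraints}

Let $T\subset\cS$ be a nonempty finite set of observed states. The first stage returns the greatest element $\psup(T)$ of $\bigcap_{s\in T}\Phi_s$.

\begin{proposition}[{cf.\ \citealp{K25}}]\label{prop:constraints}
This element exists, and
\[
\psup(T)=\bigwedge_{s\in T}\psup(\{s\})\ge\ptrue .
\]
Moreover, $\xobs(s)\in\cX(\psup(T),s)\subset\cX(\ptrue,s)$ for every $s\in T$.
\end{proposition}

Appendix~\ref{app:constraints} contains the proof.

\subsection{Learning the Objective Function}

The second stage fixes $\phi=\psup(T)$, starts at any $\theta^1\in\Theta$, and iterates
\[
\theta^{k+1}:=\mathrm{Proj}_\Theta(\theta^k-\alpha_kF_k),\qquad
F_k:=\frac1{|T|}\sum_{s\in T}v_{k,s},\qquad
v_{k,s}\in\argmax_{v\in V(\phi,s)}\ip{\theta^k}{v}.
\]
For a constant $\alpha>0$, the learning rate is either $\alpha_k=\alpha/\sqrt k$ (SRSS) or $\alpha_k=\alpha/(\sqrt k\,\|F_k\|)$ (SRSL, with $\alpha_k=0$ if $F_k=0$). The output $\theta^{\sup}$ is one of $\theta^1,\dots,\theta^K$ with least average loss on $T$. We call $T\mapsto(\theta^{\sup},\psup(T))$ the \emph{two-stage method}.

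\section{Theory of Imitativeness}

The two-stage method fits the observations exactly after finitely many iterations.

\begin{theorem}\label{thm:imitation}
Fix $\alpha>0$ and either learning rate.
\begin{enumerate}
\item For every nonempty finite $T\subset\cS$ there is $K_0$ such that, whenever $K\ge K_0$, we have $\xobs(s)\in\FOP(\theta^{\sup},\psup(T),s)$ for all $s\in T$.
\item Suppose that (i) $\cS$ is finite, or (ii) $f$ takes values in $\mathbb Z^D$. Then for each $N$, one $K_0$ works for all $T$ with $|T|\le N$.
\end{enumerate}
\end{theorem}

Part (1) with $T=\cS$ is Theorem~5.2 of \citet{K25}. The proof is in Appendix~\ref{app:imitation}.

\section{Statistical Learning Theory}

Let $S,S^{(1)},\dots,S^{(N)}$ be independent states with common law $\PP_\cS$, and let $\cS_N:=\{S^{(1)},\dots,S^{(N)}\}$. We write $\E_S$ for the expectation over $S$ alone. As in \citet{K25}, the functions of the state under consideration and the estimators are assumed measurable. The whole statistical argument is the next lemma.

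\begin{lemma}\label{lem:key}
Let $\Theta$ be compact and convex, with dimension $d$ and diameter $\rho>0$. Let $h\colon\Theta\times\cS\to[0,1]$ be $(1/\rho)$-Lipschitz in $\theta$ and measurable in $s$. Let $\tilde\theta\in\Theta$ be an estimator such that, almost surely, $h(\tilde\theta,S^{(n)})=0$ for all $n$. Then $H:=\E_S\,h(\tilde\theta,S)$ satisfies
\[
\E\,e^{NH}\le(2e)^d .
\]
\end{lemma}

To state the bounds, we recall the notation of \citet{K25}. Write $\phi\sim\phi'$ if $\cX(\phi,s)=\cX(\phi',s)$ for almost every $s$. For $\delta\in\R^J_{\ge0}$, put
\begin{align*}
\Phi(\delta)&:=\{\phi\in\Phi\mid\ptrue\le\phi\le\ptrue+\delta\},\\
q_N&:=\sum_{j=1}^J\PP\bigl(\psup_j(\{S\})>\ptrue_j+\delta_j\bigr)^N .
\end{align*}
Let $\xi(s):=\max_{x\in\cX(\ptrue,s)}\|x-\xobs(s)\|$, which is the Hausdorff distance between $\cX(\ptrue,s)$ and $\{\xobs(s)\}$. Its sub-Gaussian norm is
\[
C_\cX:=\inf\{c>0\mid\E\exp(\xi(S)^2/c^2)\le2\}.
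\]
Finally, define the concave nondecreasing function
\[
b(z):=\rho\min\bigl\{L_fC_\cX\sqrt{z\log2},\ Mz\bigr\}\qquad(z\ge0),
\]
where the first term is omitted if $C_\cX=\infty$.

\begin{theorem}\label{thm:main}
Suppose that $\Phi(\delta)$ is at most countable and that $\phi\sim\ptrue$ for all $\phi\in\Phi(\delta)$. Let $\hat\phi:=\psup(\cS_N)$, and let $\hat\theta\in\Theta$ be any estimator with $\lsub(\hat\theta,\hat\phi,S^{(n)})=0$ for all $n$. Put $R:=\E_S\,\lsub(\hat\theta,\hat\phi,S)$.
\begin{enumerate}
\item If $q_N<1$, then
\[
\E\bigl[R\bigm|\hat\phi\in\Phi(\delta)\bigr]\le\frac1{1-q_N}\,b\Bigl(\frac{(1+\log2)d}{N}\Bigr).
\]
\item For every $t\ge0$, with probability at least $1-q_N-e^{-t}$,
\[
\hat\phi\sim\ptrue\quad\text{and}\quad R\le b\Bigl(\frac{(1+\log2)d+t}{N}\Bigr).
\]
\end{enumerate}
\end{theorem}

The first term of $b$ gives the main result of \citet{K25}.

\begin{corollary}[{cf.\ \citealp[Theorems~6.3 and~6.4]{K25}}]\label{cor:source}
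Let $\Phi(\delta)$ be as in Theorem~\ref{thm:main}, and suppose (i) or (ii) of Theorem~\ref{thm:imitation}. Let $\Theta$ lie in the unit ball and in an affine subspace of dimension $D-1$. Let $(\hat\theta,\hat\phi)$ be the output of the two-stage method on $\cS_N$, with either learning rate and a sufficiently large sample-independent $K$. Put $c_0:=\sqrt{(1+\log2)\log2}$. If $q_N<1$, then
\begin{equation}\label{eq:mean}
\E\bigl[R\bigm|\hat\phi\in\Phi(\delta)\bigr]\le\frac{2c_0L_fC_\cX}{1-q_N}\sqrt{\frac{D-1}{N}} .
\end{equation}
For every $u\ge0$, with probability at least $1-q_N-e^{-3u^2}$, we have $\hat\phi\sim\ptrue$ and
\begin{equation}\label{eq:tail}
R\le\frac{L_fC_\cX}{\sqrt N}\Bigl(2c_0\sqrt{D-1}+\sqrt{3\log2}\;u\,\mathrm{diam}(\Theta)\Bigr).
\end{equation}
\end{corollary}

The original theorems have $32c_0$ in place of $2c_0$ in \eqref{eq:mean}. In \eqref{eq:tail} they have $64\sqrt6\,c_0$ and $32\sqrt{3(1+\log2)}$ in place of $2c_0$ and $\sqrt{3\log2}$, and their failure probability is $q_N+5e^{-3u^2}$. Their hypotheses include ours, so the corollary implies both theorems. The three statements of this section are proved in Appendix~\ref{app:learning}.

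\section{Conclusion}

We have proved the imitation theorem and the generalization bounds for the two-stage method from first principles. \citet{K25} also asks whether these bounds are tight. The second term of $b$ shows that, for any fixed problem satisfying the hypotheses, the order $N^{-1/2}$ can be improved to $N^{-1}$. Its constant $M$ may be larger than $L_fC_\cX$.

The argument depends on zero sample loss. It does not reprove the general chaining estimates in the appendix of \citet{K25}, their variants for several equivalence classes in $\Phi(\delta)$, or the explicit iteration counts quoted there. The main theorems need none of these.

\appendix

\section{Learning Constraints}\label{app:constraints}

\begin{proof}[Proof of Proposition~\ref{prop:constraints}]
Since $g(x,\cdot,s)$ preserves $\lor$, it is nondecreasing and $\Phi_s$ is closed under $\lor$. A maximal element of $\Phi_s$ is therefore its greatest element $\psup(\{s\})$, and $\Phi_s=\{\phi\in\Phi\mid\phi\le\psup(\{s\})\}$. Hence $\bigwedge_{s\in T}\psup(\{s\})\in\Phi$ is the greatest element of $\bigcap_{s\in T}\Phi_s$. This intersection contains $\ptrue$, so $\psup(T)\ge\ptrue$. The last assertion follows from $\psup(T)\in\Phi_s$ and the monotonicity of $g$.
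\end{proof}

\section{Theory of Imitativeness}\label{app:imitation}

\begin{proof}[Proof of Theorem~\ref{thm:imitation}]
Let $|T|\le N$, and write $V_s:=V(\psup(T),s)$ for $s\in T$. By Proposition~\ref{prop:constraints}, formula \eqref{eq:support} applies and $V_s\subset V(\ptrue,s)$. Cut the feasible region into finitely many polytopes on which $f(\cdot,s)$ is affine. Their vertices give a finite set $W_s\subset V_s$ whose convex hull contains $V_s$. By Assumption~\ref{as:unique}, there is $\gamma>0$ such that
\begin{equation}\label{eq:margin}
\ip{\ttrue}{w}\le-\gamma\qquad\text{for all nonzero }w\in\textstyle\bigcup_{s\in T}W_s .
\end{equation}

Suppose that $\theta^k$ has positive loss at some $s\in T$. The maximizer $v_{k,s}$ is a convex combination of maximizers lying in $W_s$. These are nonzero because the maximum is positive, so $\ip{\ttrue}{v_{k,s}}\le-\gamma$. For every $s'\in T$ we also have $\ip{\ttrue}{v_{k,s'}}\le0\le\ip{\theta^k}{v_{k,s'}}$. Each state has weight at least $1/N$ in $F_k$, so
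\[
\ip{\theta^k-\ttrue}{F_k}\ge\gamma/N .
\]
In particular $0<\|F_k\|\le L:=\max(M,1)$. Both learning rates thus satisfy $\alpha_k\ge\alpha/(L\sqrt k)$ and $\alpha_k\|F_k\|\le\alpha L/\sqrt k$. Projection onto $\Theta$ does not increase the distance to $\ttrue$, and therefore
\[
\|\theta^{k+1}-\ttrue\|^2\le\|\theta^k-\ttrue\|^2-\frac{2\alpha\gamma}{NL\sqrt k}+\frac{\alpha^2L^2}{k}.
\]
If $\theta^1,\dots,\theta^K$ all have positive average loss, summing over $k\le K$ gives
\[
\frac{2\alpha\gamma}{NL}\sqrt K\le\rho^2+\alpha^2L^2(1+\log K).
\]
This is false for all $K\ge K_0$, where $K_0$ depends only on $\alpha,\rho,L,N,\gamma$. For such $K$ the best iterate has zero loss on $T$, which proves (1).

For (2), it suffices to choose $\gamma$ in \eqref{eq:margin} independently of $T$. In case (i) there are only finitely many $T$. In case (ii) every $W_s$ lies in the fixed finite set $\{w\in\mathbb Z^D\mid\|w\|\le M\}$, on which $\ip{\ttrue}{\cdot}$ takes only finitely many negative values.
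\end{proof}

\begin{remark}
Let $\cS$ be finite and fix $\ptrue$. Assumption~\ref{as:unique} can fail only if $\ttrue$ is orthogonal to the difference of two distinct vertices of some polytope $\mathrm{Conv}\,f(\cX(\ptrue,s),s)$. This describes finitely many hyperplanes through the origin, and each meets the probability simplex in a relatively null set. So Theorem~5.3 of \citet{K25}, the version for almost every $\ttrue$ in the simplex, also follows.
\end{remark}

\section{Statistical Learning Theory}\label{app:learning}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The function $h$ is jointly measurable, being continuous in $\theta$ and measurable in $s$. Fix $r\in(0,1)$ and put $p(r):=\PP_\cS\{s\mid h(\tilde\theta,s)>r\}$, a function of the sample. For each fixed $\theta\in\Theta$, define
\[
B_\theta:=\{s\mid h(\theta,s)>r/2\},\qquad
Y_\theta:=e^{N\PP_\cS(B_\theta)}\,\mathbf 1_{\{\cS_N\cap B_\theta=\emptyset\}} .
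\]
By independence, $\E Y_\theta=e^{N\PP_\cS(B_\theta)}(1-\PP_\cS(B_\theta))^N\le1$.

Let $\mu$ be normalized $d$-dimensional volume on $\Theta$. The set $U:=(1-\frac r2)\tilde\theta+\frac r2\Theta$ lies in $\Theta$, and $\mu(U)=(r/2)^d$. Each $\theta\in U$ is within distance $r\rho/2$ of $\tilde\theta$, so $|h(\theta,s)-h(\tilde\theta,s)|\le r/2$ for all $s$. Hence $B_\theta$ contains every $s$ with $h(\tilde\theta,s)>r$, and no $s$ with $h(\tilde\theta,s)=0$. Almost surely, then, $Y_\theta\ge e^{Np(r)}$ for all $\theta\in U$. By Tonelli's theorem,
\[
\E\bigl[(r/2)^de^{Np(r)}\bigr]\le\E\int_\Theta Y_\theta\,\mathrm d\mu(\theta)\le1 .
\]
Now $H=\int_0^1p(r)\,\mathrm dr$ and $\int_0^1\log(r/2)\,\mathrm dr=-\log(2e)$. Jensen's inequality in $r$ gives
\[
\frac{\E\,e^{NH}}{(2e)^d}
=\E\exp\int_0^1\Bigl(Np(r)+d\log\frac r2\Bigr)\mathrm dr
\le\int_0^1\E\bigl[(r/2)^de^{Np(r)}\bigr]\mathrm dr\le1 .\qedhere
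\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A:=\{\hat\phi\in\Phi(\delta)\}$. By Proposition~\ref{prop:constraints}, $A$ fails only if there is a $j$ with $\psup_j(\{S^{(n)}\})>\ptrue_j+\delta_j$ for all $n$. Hence $\PP(A)\ge1-q_N$. On $A$ we have $\hat\phi\sim\ptrue$.

Since $\Phi(\delta)$ is at most countable, there is one null set of states outside which $\cX(\phi,s)=\cX(\ptrue,s)$ for all $\phi\in\Phi(\delta)$. For such $s$ and $\phi$, and all $\theta$, \eqref{eq:support} gives
\[
\lsub(\theta,\phi,s)=\ell(\theta,s):=\max_{v\in V(\ptrue,s)}\ip{\theta}{v}.
\]
Note that $\ell\ge0$ and $\ell(\ttrue,\cdot)=0$. Set $\tilde\theta:=\hat\theta$ on $A$ and $\tilde\theta:=\ttrue$ otherwise. Then $R\mathbf 1_A=\E_S\,\ell(\tilde\theta,S)$, and almost surely $\ell(\tilde\theta,S^{(n)})=0$ for all $n$. If $\rho=0$, then $R\mathbf 1_A=0$ and we are done, so let $\rho>0$.

Every $v\in V(\ptrue,s)$ has norm at most $Z(s):=\min\{L_f\xi(s),M\}$. Thus $\ell(\cdot,s)$ is $Z(s)$-Lipschitz, and it is at most $\rho Z(s)$ on $\Theta$ because it vanishes at $\ttrue$. So Lemma~\ref{lem:key} applies to $h:=\ell/(\rho Z)$, where $0/0:=0$. By the inequalities of Jensen and Markov, it yields
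\begin{equation}\label{eq:H}
\E H\le\frac{(1+\log2)d}{N},\qquad
\PP\Bigl(H>\frac{(1+\log2)d+t}{N}\Bigr)\le e^{-t}.
\end{equation}
For $c>C_\cX$, Jensen's inequality gives $\exp(\E\,\xi(S)^2/c^2)\le2$, so $\E Z(S)^2\le L_f^2C_\cX^2\log2$. Using the Cauchy--Schwarz inequality with $h^2\le h$, and separately $Z\le M$, we obtain
\[
R\mathbf 1_A=\rho\,\E_S\bigl[Z(S)h(\tilde\theta,S)\bigr]
\le\rho\min\Bigl\{\sqrt{H\,\E Z(S)^2},\ MH\Bigr\}\le b(H).
\]
As $b$ is concave, $\E[R\mid A]\le b(\E H)/\PP(A)$ when $\PP(A)>0$. Both claims now follow from \eqref{eq:H}, the monotonicity of $b$, and $\PP(A)\ge1-q_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
By Theorem~\ref{thm:imitation}(2), the output has zero loss on every sample of size $N$ once $K\ge K_0$. Apply Theorem~\ref{thm:main} with $t=3u^2$, keep the first term of $b$, and use $\rho\le2$, $d\le D-1$ and $\sqrt{y+z}\le\sqrt y+\sqrt z$.
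\end{proof}

\begin{remark}
Countability of $\Phi(\delta)$ was used only to find a common null set, and it can be dropped. For each $j$, choose a countable subset of $\Phi(\delta)$ whose $j$-th coordinates are cofinal among those of $\Phi(\delta)$. The joins of one element from each of these $J$ subsets form a countable set $\Psi\subset\Phi(\delta)$. Every $\phi\in\Phi(\delta)$ lies below some $\psi\in\Psi$, and then $\cX(\psi,s)\subset\cX(\phi,s)\subset\cX(\ptrue,s)$. A common null set for $\Psi$ therefore serves for all of $\Phi(\delta)$.
\end{remark}

\end{document}
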